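# Lower and Upper Bounds for Linkage Verification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $f$ be a $k$-bounded function on $\{0,1\}^n$ given as a black box, and let $G$ be a proposed linkage graph with $m$ maximal hyperedges. We ask how many function evaluations are needed to verify that $G$ misses no linkage of $f$. Fitting the coefficients on $G$ and checking the fit takes $\Theta(m)$ evaluations. We prove that, for constant $k$, the worst case cost of verification is $\Theta(m^{1-1/k})$, independently of $n$. We also give a verifier with $\mathcal O(d\log 2d)$ evaluations, where $d$ is the maximum density of $G$, and show that this is optimal in terms of $d$ up to the logarithm. On three standard random models, the cost is $\Theta(1+m/n)$. In contrast, verifying that $G$ is exactly the linkage graph takes $\Theta(m)$ evaluations for every $G$. Finally, if $G$ misses $s$ Walsh coefficients, they can be found in $\mathcal O((m^{1-1/k}+s)\log n)$ evaluations.**

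***Index Terms*—Black box scenario, group perturbation, linkage graph, linkage verification, lower and upper bounds, Walsh analysis.**

## I. Introduction

### A. Linkage Hypotheses and Evolutionary Algorithms

Many evolutionary algorithms rely on a description of which bits of the fitness function interact. The description may come from domain knowledge, from a related instance, or from statistical learning. A superfluous interaction only costs efficiency, but a missing one invalidates the decomposition on which the algorithm is built.

Choi, Jung, and Moon [1] analyzed the cost of discovering all interactions from scratch. Their upper bound is governed by the number of hyperedge candidates, which are tested one at a time and may nearly all be false. They proposed linkage tests that perturb groups of bits as a way forward. This suggests a question that appears not to have been studied: *once a linkage graph has been proposed, what does it cost to rule out all other interactions at once?* The difficulty is that the permitted interactions have unknown strengths, which may mask a forbidden one.

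### B. Linkage Verification in the Black Box Scenario

A function $f:\{0,1\}^n\to\mathbb R$ is *$k$-bounded* if it is a sum of subfunctions of at most $k$ bits each. A nonempty $H\subseteq[n]$ is a *hyperedge* of the *linkage graph* $G_f$ if every expression of $f$ as a sum has a subfunction depending on all bits of $H$. We identify a hypergraph with its set of hyperedges and call the size of a set its *order*. Throughout, $k\ge2$ is a constant, and implied constants may depend on it.

A *hypothesis* $G$ is a family of nonempty subsets of $[n]$ of order at most $k$ that is closed under taking nonempty subsets. The other nonempty sets of order at most $k$ are its *nonedges*. The hypothesis *generated* by a family of sets consists of their nonempty subsets. We call $G$ *valid* for $f$ if $G_f\subseteq G$.

For example, let $G$ be generated by $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$. It is valid for $ax_1x_2+bx_1x_3+cx_2x_3$ whatever $a,b,c$ are. It becomes invalid when any nonzero multiple of $x_1x_2x_3$ is added.

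A *verifier* for $G$ is a randomized algorithm that, for every $k$-bounded $f$, decides whether $G$ is valid for $f$ with error probability at most $1/3$. It obtains exact values of $f$ at strings of its choice, possibly adaptively. Let $\mathrm{Ver}(G)$ be the minimum, over verifiers for $G$, of the worst case number of evaluations.

### C. Contributions: Arbitrary Case

If $G$ has $m\ge1$ maximal hyperedges, the functions for which it is valid have $\Theta(m)$ free parameters. The best general bound we know from earlier work is $\mathrm{Ver}(G)=\mathcal O(m)$, obtained by determining all of them. Our first result shows that this can be avoided and gives the exact worst case order.

*Theorem 1:* Every hypothesis $G$ with $m$ maximal hyperedges satisfies $\mathrm{Ver}(G)=\mathcal O(m^{1-1/k})$. Whenever $1\le m\le\frac12\binom nk$, some such hypothesis satisfies $\mathrm{Ver}(G)=\Omega(m^{1-1/k})$.

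Many hypotheses are much cheaper. Define the *density* of a nonempty hypothesis by
$$d(G)=\max_{\emptyset\ne U\subseteq[n]}\frac{|\{S\in G:S\subseteq U\}|}{|U|}.$$
The numerator is at most $\min\{2^km,|U|^k\}$, so $1\le d(G)=\mathcal O(m^{1-1/k})$.

*Theorem 2:* Every hypothesis $G$ of density $d$ satisfies $\mathrm{Ver}(G)=\mathcal O(d\log 2d)$ and contains a hypothesis $G'$ with $\mathrm{Ver}(G')=\Omega(d)$.

Thus a class of hypotheses closed under taking subhypotheses can be verified with a bounded number of evaluations if and only if its density is bounded. In particular, the linkage graphs of concatenated traps, adjacent NK landscapes, and lattice spin glasses can be verified in $\mathcal O(1)$ evaluations, however large $n$ is.

All our verifiers are nonadaptive and never reject a valid hypothesis. The lower bounds allow adaptivity and two-sided error.

No such saving is possible if the proposed interactions must also be confirmed.

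*Proposition 1:* For every hypothesis $G$ with $m$ maximal hyperedges, deciding whether $G_f=G$ with error probability at most $1/3$ takes $\Theta(m)$ evaluations.

### D. Contributions: Random Models

Three models for choosing the supports of subfunctions were considered in [1]. The *uniform probability model* chooses each $k$-order subset independently with probability $\tilde m/\binom nk$. The two *uniform density models* choose $\tilde m$ such subsets uniformly, with or without replacement. An event occurs *almost always* if its probability tends to one as $n\to\infty$.

*Theorem 3:* Let $\tilde m=\Theta(n^\gamma)$ for a constant $0\le\gamma<k$, and let $G$ be generated by the sets chosen in any of the three models. Then, almost always,
$$\mathrm{Ver}(G)=\Theta\big(n^{\max\{\gamma-1,\,0\}}\big).$$

For $\gamma\ge1$, verification is therefore cheaper than fitting the function by a factor of order $n$.

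### E. Organization

Section II reviews previous works. Sections III and IV give the lower and upper bounds, and Section V treats the random models. Section VI shows how to repair an invalid hypothesis. Section VII lists open questions. The construction behind Theorem 2 is in the Appendix.

## II. Previous Works

### A. Linkage Tests and Walsh Coefficients

Write $f=\sum_S\hat f(S)\psi_S$, where $\psi_S(x)=(-1)^{\sum_{v\in S}x[v]}$. Let $1_B$ be the indicator string of $B$. For disjoint sets $B_1,\dots,B_j\subseteq[n]$, define
$$\mathfrak L(f;B_1,\dots,B_j;x)=\sum_{I\subseteq[j]}(-1)^{|I|}f\big(x\oplus1_{\bigcup_{i\in I}B_i}\big).$$
When the $B_i$ are the singletons of a set $H$, this is the linkage test $\mathfrak L(f,H,x)$ of Heckendorn and Wright [2]. We use three standard facts.

*Lemma 1:* Let $f$ be $k$-bounded.

a) A nonempty set $H$ is in $G_f$ if and only if $\hat f(S)\ne0$ for some $S\supseteq H$.

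b) If $f$ is not identically zero, it is nonzero on at least a $2^{-k}$ fraction of the strings.

c) $\mathfrak L(f;B_1,\dots,B_j;x)=2^j\sum_S\hat f(S)\psi_S(x)$, where the sum is over the sets $S$ with $|S\cap B_i|$ odd for every $i$.

For a), see [2] or [1, Lemma 2]. For b), take a maximal $S$ with $\hat f(S)\neq0$. Every setting of the bits outside $S$ leaves a nonzero function of at most $k$ bits. For c), apply the definition to each $\psi_S$.

Let $V_G$ be the span of the $\psi_S$ with $S\in G\cup\{\emptyset\}$. By a), $G$ is valid for $f$ exactly when $f\in V_G$.

### B. Discovery and Testing

Discovery requires $\Omega(m\log n/\log m)$ evaluations when $m\le n^{k-\Omega(1)}$ [1]. Choi, Jung, and Kim [3] achieved $\mathcal O(m\log n)$, and Bshouty and Mazzawi [4] matched the lower bound. See [5] for recent work on the dependence on $k$. These algorithms recover the whole function.

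If $G$ is valid, the coefficients of $f$ can be computed in $\mathcal O(m)$ evaluations [2]. Comparing the resulting function with $f$ at a few random strings gives $\mathrm{Ver}(G)=\mathcal O(m)$. Reyzin and Srivastava [6] used such a comparison to verify unweighted graphs, where no coefficients are unknown. Constant-query tests are known for special structures: linear separability of 2-bounded functions [7], diagonal matrices [8], and sums over a given partition of the variables [9], [10].

Density, in the equivalent forms of arboricity and degeneracy, also governs adjacency sketches for monotone graph classes [11] and the recovery of a matrix with a known sparsity pattern from matrix–vector products [12]. Theorem 2 is similar in form to those results. In [12], however, a query returns a whole vector and all entries are recovered.

Several of our tools have precedents. Lemma 2 is a real-valued analogue of the normal form for testers of linear properties [13]. Lemma 3 counts short descriptions of low-rank objects, as in [14]. Lemma 5 extends the random covering of the complement of a sparse graph [15], and sets of high degree also receive separate treatment in [16]. The Appendix uses hashing of Walsh coefficients, as in [17], and hashed tables with prescribed sums, as in [18].

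## III. Lower Bound for Linkage Verification

For a sequence $Q$ of strings, let $f|_Q$ be the vector of values of $f$ on $Q$. We say that $Q$ *exposes* a set $H$ if $\psi_H|_Q\notin V_G|_Q$.

*Lemma 2:* If $\mathrm{Ver}(G)\le q$, there is a random sequence of $q$ strings that exposes each nonedge with probability at least $1/3$.

*Proof:* Take a verifier that makes exactly $q$ evaluations. Run it on a function $g\in V_G$ with independent standard Gaussian coefficients, and let $Q$ be its sequence of queries.

Fix a nonedge $H$. For each sequence $P$ that does not expose $H$, choose $g_P\in V_G$ agreeing with $\psi_H$ on $P$. With its coins fixed, the verifier queries $P$ and accepts on input $g+\varepsilon\psi_H$ if and only if it does so on input $g+\varepsilon g_P$. As $\varepsilon\to0$, the law of $g+\varepsilon g_P$ tends to that of $g$ in total variation. Summing over the finitely many $P$ gives
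$$\Pr[g\text{ is accepted and }Q\text{ does not expose }H]\le\limsup_{\varepsilon\downarrow0}\Pr[g+\varepsilon\psi_H\text{ is accepted}]\le\tfrac13.$$
Since $g$ is accepted with probability at least $2/3$, the lemma follows. □

*Lemma 3:* Let $\mathcal F$ be a family of $M$ subsets of order $j\le k$ of a set $U$ of $u$ bits. Let $1\le m\le M/2$, and let $G$ be generated by $m$ members of $\mathcal F$ chosen uniformly without replacement. Then
$$\Pr\Big[\mathrm{Ver}(G)\le\frac m{16u}\Big]\le0.91^m.$$

*Proof:* Put $q=\lfloor m/(16u)\rfloor$ and suppose that $\mathrm{Ver}(G)\le q$. The unchosen members of $\mathcal F$ are nonedges, and there are at least $M/2$ of them. By Lemma 2, some sequence $Q$ of $q$ strings exposes at least $M/6$ of them. Hence
$$Z=\{S\in\mathcal F:\psi_S|_Q\in V_G|_Q\}$$
has at most $5M/6$ members and contains all the chosen sets.

The space $V_G|_Q$ is spanned by the restrictions of $q$ Walsh functions indexed by subsets of $U$, with repetition allowed. These subsets and the restrictions of the $q$ strings to $U$ determine $Z$. Thus $Z$ belongs to a list of at most $4^{uq}\le2^{m/8}$ families, and the list does not depend on $G$.

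A fixed family of size at most $5M/6$ contains all the chosen sets with probability at most $(5/6)^m$. The union bound and $2^{1/8}\cdot5/6<0.91$ finish the proof. □

For the lower bound of Theorem 1, take the least $u$ with $\binom uk\ge2m$. Then $u\le n$ and $u=\mathcal O(m^{1/k})$. Apply Lemma 3 to all $k$-order subsets of $[u]$.

For the lower bound of Theorem 2, let $U$ attain the density $d$. For some $j$, it contains $M\ge d|U|/k$ hyperedges of order $j$. If $d\ge2k$, Lemma 3 with $m=\lfloor M/2\rfloor\ge M/3$ gives $G'\subseteq G$ with $\mathrm{Ver}(G')>d/(48k)$. If $d<2k$, take the empty hypothesis, which needs at least one evaluation.

*Proof of Proposition 1:* Let $H_1,\dots,H_m$ be the maximal hyperedges of $G$. For the upper bound, verify that $G$ is valid and check that every $\mathfrak L(f,H_i,0^n)$ is nonzero.

For the lower bound, run an algorithm with $q$ evaluations on $f=\sum_iw_i\psi_{H_i}$, where $w$ is a standard Gaussian vector. Almost surely $G_f=G$. Each evaluation is a linear form in $w$. Let $\Pi$ be the orthogonal projection onto the span of the forms queried, and put $a_i=\Pi_{ii}$ and $b_i=(\Pi w)_i$. Then $\sum_ia_i\le q$. Also $\mathrm E\sum_ib_i^2\le q$, because the component of $w$ along each new orthonormal direction is standard Gaussian given the past.

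Fix the coins and a query sequence, and hence $\Pi$. Whether the algorithm makes these queries and accepts depends only on $\Pi w$. If $a_i\le1/2$, replacing $w_i$ by zero multiplies the density of $\Pi w$ by
$$(1-a_i)^{-1/2}\exp\Big(-\frac{b_i^2}{2(1-a_i)}\Big)\ge1-b_i^2.$$
Now sum over query sequences and average over coins. The modified function is accepted with probability at least $2/3-2\mathrm Ea_i-\mathrm Eb_i^2$. Its linkage graph is not $G$, so this quantity is at most $1/3$. Summing over $i$ gives $q\ge m/9$. □

## IV. Upper Bound for Linkage Verification

### A. Bound in the Number of Hyperedges

A *$j$-box* is a tuple $(A_1,\dots,A_j)$ of disjoint sets of bits, called its *sides*. A set *crosses* the box if it meets every side. The box *avoids* a family if no member crosses it. To *test* the box, choose $x$ and subsets $B_i\subseteq A_i$ uniformly and independently, and compute $\mathfrak L(f;B_1,\dots,B_j;x)$. This takes $2^j$ evaluations.

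*Lemma 4:* If a box avoids $G_f$, its test returns zero. Otherwise, the result is nonzero with probability at least $4^{-k}$.

*Proof:* The first claim follows from Lemma 1 a) and c). In the other case, some $S$ with $\hat f(S)\ne0$ crosses the box, so $j\le k$. With probability $2^{-j}$, all $|S\cap B_i|$ are odd. The result is then a nonzero $k$-bounded function of $x$, and Lemma 1 b) applies. □

We therefore need a few boxes that avoid $G$ and are likely to be crossed by any given nonedge. For a family $E$ of $j$-order sets, let $\deg(S)$ be the number of members containing $S$. A $j$-order set $H\notin E$ is *$N$-light* if $\deg(S)\le N^{j-|S|}$ for all nonempty $S\subsetneq H$.

*Lemma 5:* Let $2\le j\le k$ and $N\ge1$. There is a random list of $\mathcal O(N^{j-1})$ $j$-boxes avoiding $E$ such that each $N$-light set crosses one of them with probability at least $1/2$.

*Proof:* Let $p=1/(j2^jN)$. Assign each bit independently to one of $A_1,\dots,A_{j-1}$, with probability $p$ each, and otherwise to a set $W$. Let $A_j$ consist of the $v\in W$ such that no member of $E$ containing $v$ meets all of $A_1,\dots,A_{j-1}$. This box avoids $E$.

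Let $H=\{v_1,\dots,v_j\}$ be $N$-light. With probability at least $p^{j-1}/2$, we have $v_i\in A_i$ for all $i<j$ and $v_j\in W$. Condition on this event. If $v_j\notin A_j$, then some $e\in E$ containing $v_j$ satisfies $e\setminus H\subseteq A_1\cup\dots\cup A_{j-1}$. Grouping these $e$ by $S=e\cap H$ bounds the conditional probability by
$$\sum_{v_j\in S\subsetneq H}\deg(S)(jp)^{j-|S|}\le2^{j-1}\cdot2^{-j}=\tfrac12.$$
So $H$ crosses the box with probability at least $p^{j-1}/4$. Take $\lceil4/p^{j-1}\rceil$ independent boxes. □

*Lemma 6:* Let $E$ be any family of $j$-order subsets of a finite set, with $1\le j\le k$, and put $M=\max\{|E|,1\}$. There is a random list of $\mathcal O(M^{1-1/j})$ $j$-boxes avoiding $E$ such that each $j$-order set outside $E$ crosses one of them with probability at least $1/2$.

*Proof:* We use induction on $j$. For $j=1$, take one box whose side consists of all $v$ with $\{v\}\notin E$.

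For $j\ge2$, put $N=M^{1/j}$. Lemma 5 handles the $N$-light sets with $\mathcal O(M/N)$ boxes. Every other set outside $E$ contains a *heavy* set, that is, a set $S$ with $0<|S|<j$ and $\deg(S)>N^{j-|S|}$.

For each heavy $S$, apply the induction hypothesis to $\{e\setminus S:S\subseteq e\in E\}$ on the bits outside $S$. Add the singletons of $S$ as further sides to every box obtained. The resulting boxes avoid $E$ and handle all sets outside $E$ that contain $S$. Their number is of order at most
$$\deg(S)^{1-1/(j-|S|)}\le\deg(S)/N.$$
Since $\sum_S\deg(S)\le2^jM$, the total is $\mathcal O(M/N)$. □

Now we prove the upper bound of Theorem 1. One *pass* of the verifier is as follows.

1. For each $j\le k$, draw the list of Lemma 6 for the $j$-order hyperedges of $G$.
2. Test each box once, and reject if any result is nonzero.

Since $|G|\le2^km$, a pass takes $\mathcal O(m^{1-1/k})$ evaluations. A hyperedge crossing a $j$-box contains a $j$-order hyperedge crossing it. Hence every box avoids all of $G$, and a valid hypothesis is never rejected.

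If $G$ is invalid, some $H\in G_f$ is a nonedge. By Lemmas 4 and 6, a pass rejects with probability at least $4^{-k}/2$. A constant number of passes completes the proof of Theorem 1. □

### B. Bound in the Density

Boxes avoiding $G$ cannot give Theorem 2 when $k\ge3$. To see this, take bits $a_i,b_l,c_{il}$ for $i,l\in[t]$, with $t\ge2$. Let $G$ be generated by the triples $\{a_{i'},b_{l'},c_{il}\}$ for which exactly one of $i'=i$ and $l'=l$ holds. Its density is $\mathcal O(t)$.

Consider the $t^2$ nonedges $\{a_i,b_l,c_{il}\}$. Their nonempty proper subsets are hyperedges, so a box that avoids $G$ and is crossed by one of them has three sides. If two of them cross it with the same arrangement of $a,b,c$ among the sides, then a hyperedge crosses it too. Each box therefore serves at most six of these nonedges, and $\Omega(t^2)$ boxes are needed.

We instead use one large test, in which the permitted terms cancel only in the total.

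*Lemma 7:* Let $D\ge2$. Suppose the bits are ordered so that each is the last bit of at most $D$ hyperedges of $G$. There is a random functional $\Lambda(f)=\sum_\omega\mu_\omega f(x^\omega)$ with $\mathcal O(D\log D)$ terms such that

a) $\Lambda$ always vanishes on $V_G$;

b) $\Pr[\Lambda(\psi_H)\ne0]\ge k^{-k}/8$ for every nonedge $H$.

*Proof:* See the Appendix. □

Now we prove the upper bound of Theorem 2. Every nonempty set $U$ has a bit lying in at most $kd$ of the hyperedges inside $U$. Repeatedly placing such a bit last gives the required order with $D=\lceil kd\rceil$.

Draw $\Lambda$ and an independent uniform string $x$, and compute
$$\sum_\omega\mu_\omega f(x\oplus x^\omega)=\sum_S\hat f(S)\Lambda(\psi_S)\psi_S(x).$$
This is zero if $f\in V_G$. Otherwise $\hat f(H)\neq0$ for some nonedge $H$. By Lemmas 7 b) and 1 b), the sum is then nonzero with probability at least $(2k)^{-k}/8$. A constant number of repetitions completes the proof of Theorem 2. □

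## V. Behaviors on Random Models

We prove Theorem 3 for the three models together. In each, the number $X$ of chosen sets in a fixed family, counted with multiplicity, is binomial or hypergeometric. Hence [19]
$$\Pr[X\ge t]\le(e\,\mathrm EX/t)^t\qquad(t\ge\mathrm EX).\tag{1}$$

### A. Sparse Case

Suppose that $\gamma\le1$. For a set $U$ of $u$ bits, the expected number of chosen sets with at least two bits in $U$ is at most $Cu^2/n$, for a constant $C$. Put $C'=\max\{3,e^2C\}$. By (1), the probability that this number reaches $C'|U|$ for some nonempty $U$ is at most
$$\sum_{u=2}^n\Big[\frac{en}u\Big(\frac{eCu}{C'n}\Big)^{C'}\Big]^u\le\sum_{u=2}^n\Big(\frac u{e^2n}\Big)^u=o(1).$$
So $d(G)\le1+2^kC'$ almost always, and Theorem 2 gives $\mathrm{Ver}(G)=\mathcal O(1)$. (If $G$ is empty, test the box $([n])$.) Almost always $G$ has a nonedge, so at least one evaluation is needed.

### B. Dense Case

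Suppose that $1<\gamma<k$. The number $m$ of distinct chosen sets is almost always $\Theta(n^\gamma)$. Given $m$, they form a uniformly random family of that size. Lemma 3 with $U=[n]$ shows that $\mathrm{Ver}(G)=\Omega(n^{\gamma-1})$ almost always.

For the upper bound, (1) and a union bound show that, almost always, every set of order $s\in[k-1]$ lies in $\mathcal O(n^{\gamma-s}+\log n)$ chosen sets. Fix $2\le j\le k$, and let $E$ be the family of $j$-order hyperedges. For $|S|=s\in[j-1]$,
$$\deg(S)\le\min\{n^{j-s},\ \mathcal O(n^{\gamma-s}+\log n)\}.$$

Put $N=C''n^{(\gamma-1)/(j-1)}$ for a large constant $C''$. If $\gamma\ge j$, then $N\ge n$. If $\gamma<j$, then $\gamma-s\le(\gamma-1)(j-s)/(j-1)$ and $\log n=o(N)$. In both cases $\deg(S)\le N^{j-s}$, so every $j$-order nonedge is $N$-light.

Lemma 5 can thus replace Lemma 6 in the verifier of Section IV-A for each $j\ge2$. It uses $\mathcal O(N^{j-1})=\mathcal O(n^{\gamma-1})$ boxes, which proves Theorem 3. □

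## VI. Remarks on Finding Walsh Coefficients

An invalid hypothesis can be repaired without finding the coefficients on its own hyperedges.

*Proposition 2:* Let $G$ have $m$ maximal hyperedges, and let a $k$-bounded $f$ have nonzero Walsh coefficients at $s$ nonedges, where $s$ is unknown. With probability at least $1-1/n$, these coefficients, and hence $G_f\setminus G$, can be found in $\mathcal O((m^{1-1/k}+s)\log n)$ evaluations.

*Proof:* Let $g$ be $f$ minus the Walsh terms found so far. A *thorough test* of a box consists of $C\log n$ independent tests on $g$, for a large constant $C$. It errs if all results are zero although the box does not avoid $G_g$. Assume for now that no thorough test errs.

Suppose that a box avoiding $G$ gives a nonzero result. For disjoint $B'$ and $B''$,
$$\mathfrak L(g;B'\cup B'',B_2,\dots;x)=\mathfrak L(g;B',B_2,\dots;x)+\mathfrak L(g;B'',B_2,\dots;x\oplus1_{B'}).$$
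We can therefore halve each $B_i$ repeatedly while keeping the result nonzero. After $\mathcal O(\log n)$ evaluations, we obtain a set $H\in G_g$ crossing the box.

Next, thoroughly test the box whose sides are $[n]\setminus H$ and the singletons of $H$. If a result is nonzero, halving extends $H$ by one bit, and we repeat. Within $k$ steps, $H$ is a maximal hyperedge of $G_g$. It is a nonedge because it crosses the original box. By Lemma 1 c), $\hat g(H)=2^{-|H|}\mathfrak L(g,H,0^n)$. Subtracting this term from $g$ completes one *extraction*.

Run $\mathcal O(\log n)$ passes of the verifier of Section IV-A on $g$. Whenever a box gives a nonzero result, alternate extractions with thorough tests of that box until a thorough test returns only zeros. There are at most $s$ extractions, which gives the stated cost.

Each remaining coefficient is removed in a given pass with probability at least $4^{-k}/2$, unless a thorough test errs. There are at most $n^k$ coefficients, and $\mathcal O(n^k)$ thorough tests up to the first error. Lemma 4 and a union bound finish the proof. □

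The bound is optimal in the worst case up to the logarithm. The functions used in Lemma 2 have $s\le1$, so the first term is needed. The second is needed because $s$ arbitrary real numbers cannot be determined from fewer than $s$ linear measurements.

## VII. Discussion and Future Work

Checking that a linkage hypothesis misses nothing is polynomially cheaper than fitting it. Group perturbations attain the optimal order in terms of the number of hyperedges. In terms of density, tests with cancellation across many strings can be almost quadratically better than boxes avoiding the hypothesis.

Two questions remain open here. The first is whether the logarithm in Theorem 2 is necessary. The second is to describe $\mathrm{Ver}(G)$ combinatorially for each individual $G$. Density describes only the hardest subhypothesis: the hypothesis containing all sets of order at most $k$ is the densest one and needs no evaluations.

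## Appendix

*Proof of Lemma 7:* We fix the weights $\mu_\omega$ first and then build all the strings together, one bit position at a time. Each position is chosen to cancel the hyperedges in which it comes last.

**Notation.** Put $\beta=k^{-k}$ and $\theta=(1-\beta/2)^{1/3}$. Choose a constant $K\ge2$ so large that $\eta=1/(K(1-\theta))$ satisfies
$$k^2(2k+2)\eta\le\beta/8.\tag{2}$$
Let $R$ be the least integer with $KD\theta^{2R}<1$. For each *round* $0\le r<R$, let $N_r$ be the least power of two that is at least $K^2D\theta^r$, and put $\Gamma_r=\mathbb F_2^{\log_2N_r}$. Then $R=\mathcal O(\log D)$ and $\sum_rN_r=\mathcal O(D)$.

For each *level* $j\in[k]$, round $r$, and bit $v$, choose a *color* $\kappa_{jr}(v)\in[j]$ and a *label* $h_{jr}(v)\in\Gamma_r$, uniformly and independently. The label of a set is the sum of the labels of its bits. Two distinct sets have equal labels with probability $1/N_r$.

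For a $j$-order set $S$, a bit $v\in S$ *leads $S$ in round $r$* if $\kappa_{jr}$ is injective on $S$ and $\kappa_{jr}(v)=1$. This has probability at least $\beta$.

A *table* $z$ assigns an integer to each *cell* $(r,t)$, where $t\in\Gamma_r$. Define
$$\|z\|=\sum_{r,t}\frac{|z(r,t)|}{N_r},\qquad z[S,v]=\sum_{r:\ v\text{ leads }S\text{ in round }r}z\big(r,h_{jr}(S\setminus\{v\})\big).$$

*Fact 1:* Let $\mathcal S$ be a family of at most $D$ sets of order $j$, all containing $v$. There is a procedure that fails with probability at most $\eta$ and otherwise returns tables $e_S$, for $S\in\mathcal S$, with
$$e_S[S,v]=1,\qquad e_S[S',v]=0\quad(S'\in\mathcal S\setminus\{S\}).$$
The sum $\sum_S\|e_S\|$, counted as zero on failure, has expectation at most $2\eta$. The procedure uses only the level-$j$ colors and labels of bits in these sets, and it does not use the labels of $v$.

*Proof:* Let $U_r$ be the family of sets without a table at the start of round $r$, so that $U_0=\mathcal S$. Stop with failure as soon as $|U_r|>KD\theta^{2r}$, where $0\le r\le R$. If this never happens, $U_R$ is empty. In each round that is carried out,
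$$|U_r|/N_r\le\theta^r/K\le1/2.$$

Call $S\in U_r$ *solved* in round $r$ if $v$ leads it and $t=h_{jr}(S\setminus\{v\})$ differs from $h_{jr}(S'\setminus\{v\})$ for all other $S'\in U_r$. In that case, let $e_S$ be the indicator table of $(r,t)$ minus $\sum e_{S'}$. The sum is over the sets $S'$ solved in earlier rounds that $v$ leads in round $r$ and that satisfy $h_{jr}(S'\setminus\{v\})=t$. The required identities follow by induction on $r$.

Given the earlier rounds, each member of $U_r$ is solved with probability at least $\beta/2$. Thus $\mathrm E|U_r|\le D\theta^{3r}$, where $|U_r|$ is counted as zero after an earlier failure. By Markov's inequality, the failure probability is at most $\sum_r\theta^r/K\le\eta$.

Let $T_r$ be the total norm of the tables built before round $r$. An earlier table is subtracted in the definition of a given $e_S$ with probability at most $1/N_r$. Hence
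$$\mathrm E[T_{r+1}-T_r\mid\text{earlier rounds}]\le(1+T_r)\theta^r/K.$$
It follows that $\mathrm E[1+T_R]\le e^\eta\le1+2\eta$. □

**Weights and strings.** For $j=1,\dots,k$ in turn, define
$$J_j=\sum_{i<j}N_0^{j-i}R\,2^{L_i+1},\qquad M_j=J_j+K,$$
and let $L_j$ be the least integer with $2^{L_j}>N_0M_j$. By induction, $L_j=\mathcal O(\log D)$. Put $\lambda_{jb}=2^b$ for $0\le b<L_j$, and $\lambda_{jL_j}=-2^{L_j}$.

The indices are the tuples $\omega=(j,r,b,w,\sigma)$ with $j\in[k]$, $0\le r<R$, $0\le b\le L_j$, $w\in\Gamma_r$, and $\sigma\in\{0,1\}^j$. There are $\mathcal O(D\log D)$ of them. Their weights are
$$\mu_\omega=N_0^{-j}\,\frac{\lambda_{jb}(-1)^{\sigma_1+\dots+\sigma_j}}{2^jN_r}.$$

Each bit $v$ will either be *frozen*, meaning that it is zero in every string, or receive tables $z_{v1},\dots,z_{vk}$ with $\|z_{vj}\|\le M_j$. In the latter case, define digits $y_v(j,r,b,w)\in\{0,1\}$ by
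$$\sum_b\lambda_{jb}\,y_v(j,r,b,w)=\sum_{t\in\Gamma_r}z_{vj}(r,t)(-1)^{t\cdot w}.\tag{3}$$
They exist because the right side is an integer of absolute value at most $N_0M_j<2^{L_j}$. Set
$$x^\omega[v]=\begin{cases}\sigma_1\,y_v(j,r,b,w),&\kappa_{jr}(v)=1,\\ \sigma_{\kappa_{jr}(v)}\oplus(h_{jr}(v)\cdot w),&\text{otherwise.}\end{cases}$$

*Fact 2:* We have $\Lambda(\psi_\emptyset)=0$. If $S$ has order $j\in[k]$ and no frozen bit, then
$$N_0^j\Lambda(\psi_S)=J(S)+\sum_{u\in S}z_{uj}[S,u].\tag{4}$$
Here $J(S)$ is an integer with $|J(S)|\le J_j$, determined by the colors, labels, and tables of the bits of $S$ at levels below $j$.

*Proof:* Group the terms by level to write $\Lambda=\sum_iN_0^{-i}\Lambda_i$. Fix $i,r,b,w$. As a function of $\sigma$, the value $\psi_S(x^\omega)$ is a Walsh function up to sign. So the average over $\sigma$ of $(-1)^{\sigma_1+\dots+\sigma_i}\psi_S(x^\omega)$ is $0$ or $\pm1$, and it is $0$ if $S$ misses a color.

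Consequently $\Lambda_i(\psi_S)=0$ for $i>|S|$, which also settles $S=\emptyset$. For every $i$, the value $\Lambda_i(\psi_S)$ is an integer multiple of $1/N_0$ of absolute value at most $R\,2^{L_i+1}$. Thus $J(S)=\sum_{i<j}N_0^{j-i}\Lambda_i(\psi_S)$ has the stated properties.

At level $j$, round $r$ contributes only if some $u$ leads $S$. The average over $\sigma$ is then
$$y_u(j,r,b,w)(-1)^{h_{jr}(S\setminus\{u\})\cdot w}.$$
Multiply by $\lambda_{jb}$, sum over $b$ using (3), and average over $w$. The result is $z_{uj}(r,h_{jr}(S\setminus\{u\}))$, which proves (4). □

**Choice of the tables.** Process the bits in the given order. For each bit $v$, process the levels $j=1,\dots,k$ as follows.

1. Apply Fact 1 to the family $\mathcal S$ of $j$-order hyperedges with last bit $v$.
2. Draw a table $\xi$ with independent uniform entries from $\{0,1\}$ in round $0$ and zeros elsewhere.
3. For $S\in\mathcal S$, put $a_S=0$ if $S$ has a frozen bit. Otherwise put
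$$a_S=J(S)+\xi[S,v]+\sum_{u\in S\setminus\{v\}}z_{uj}[S,u].$$
4. Set $z_{vj}=\xi-\sum_{S\in\mathcal S}a_Se_S$.

If step 1 fails or $\|z_{vj}\|>M_j$, freeze $v$ and go to the next bit.

By (4) and Fact 1, $\Lambda(\psi_S)=0$ for every $S\in G$ with no frozen bit. If $S\in G$ has frozen bits, deleting them leaves a member of $G\cup\{\emptyset\}$ whose Walsh function has the same values on all the strings. This proves a).

*Fact 3:* Each bit is frozen with probability at most $k(2k+2)\eta$.

*Proof:* Consider bit $v$ at level $j$. Condition on all colors, on all labels except the level-$j$ labels of $v$, and on all draws of step 2 so far. This determines the earlier tables, the $e_S$, and the $J(S)$.

For $u\in S\setminus\{v\}$, the set $S\setminus\{u\}$ contains $v$, so its label in each round is still uniform. The conditional expectation of $|z_{uj}[S,u]|$ is therefore at most $\|z_{uj}\|\le M_j$. That of $|a_S|$ is at most $J_j+1+(k-1)M_j\le kM_j$.

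Count $\|z_{vj}\|$ as zero when step 4 is not reached. Fact 1, together with $\|\xi\|\le1\le\eta M_j$, gives
$$\mathrm E\|z_{vj}\|\le1+2\eta kM_j\le(2k+1)\eta M_j.$$
By Markov's inequality and Fact 1, $v$ is frozen at level $j$ with probability at most $(2k+2)\eta$. Sum over the levels. □

**Detection of a nonedge.** Let $H$ be a nonedge of order $j$ with last bit $v$, and let $\mathcal S$ and $\xi$ be as above for this $v$ and $j$. Put $t=h_{j0}(H\setminus\{v\})$. Let $\mathcal E$ be the event that $v$ leads $H$ in round $0$ and that $t\ne h_{j0}(S\setminus\{v\})$ for every $S\in\mathcal S$. Since $H\notin\mathcal S$,
$$\Pr[\mathcal E]\ge\beta(1-D/N_0)\ge\beta/2.$$

Suppose that $\mathcal E$ holds, no earlier bit of $H$ is frozen, and step 4 is reached for $v$ and $j$. None of these conditions depends on the entry $\xi(0,t)$, and on $\mathcal E$ no $a_S$ depends on it. The right side of (4) for $H$ is then $\xi(0,t)$ plus a quantity that does not depend on this entry. It vanishes with conditional probability at most $1/2$.

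Identity (4) applies whenever no bit of $H$ ends up frozen. By Fact 3 and (2),
$$\Pr[\Lambda(\psi_H)\ne0]\ge\tfrac12\Pr[\mathcal E]-k^2(2k+2)\eta\ge\beta/8.$$
This proves b). □
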